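# THE STORAGE COST OF SIMULATION-BASED COMPARISONS WITH A CONTROL IN FINITE MARKOV DECISION PROCESS MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sets of similar-performing actions in a Markov decision process (MDP) are obtained by comparing every action with the one prescribed by a policy of interest. This paper bounds the number of simulator calls that these comparisons need under limited storage. Consider $S$ states, $A$ actions, $T$ periods, undiscounted total rewards in $[0,1]$, and write-only output. Let the intervals have half width $\delta\le 1/(8\sqrt T)$, and let $S$ exceed a polylogarithmic threshold. Up to logarithmic factors, every procedure that stores $b$ bits per state needs $SAT\delta^{-2}(1+T4^{-b})$ calls in the worst case. An algorithm that stores only the least significant bits of the value function attains this bound when $A\ge T$ or $4^b\le\sqrt{AT}$. If only the sets are reported, the lower bound holds with $8^{-b}$ in place of $4^{-b}$. For every $A$, $O(\log T)$ bits per state suffice to match unlimited storage up to logarithmic factors.

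## 1 INTRODUCTION

Markov decision process (MDP) models are often used to evaluate a fixed policy, such as a clinical guideline. The people who implement that policy may also want to know which other actions perform about as well. Marrero (2022) answered this question with a simulation-based policy evaluation (SBPE) algorithm, followed by multiple comparisons with a control. That paper identifies storage as a limitation of its algorithms and proposes the design of an online method as future work. I study how far any such method can go.

Two familiar methods mark the extremes. Independent Monte Carlo rollouts need only a few registers, but each observation costs up to $T$ simulator calls. Backward evaluation pays one call per observation, but it keeps a table of values. At accuracy $\delta$, this table has about $\log_2(1/\delta)$ or more bits per state. It is natural to ask what can be done with less.

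Research on sets of actions has focused on which actions to offer. Fard and Pineau (2011) and Tang et al. (2020) construct near-optimal set-valued policies. Marrero et al. (2021) define the sets through statistical significance, and Song and Marrero (2026) account for model uncertainty. In a separate direction, Azar et al. (2013) and Li et al. (2020) characterize simulation costs without restricting storage. Recent model-free methods attain nearly optimal costs for policy learning with $\tilde O(SA)$ memory (arXiv:2612.20059). Such memory bounds suppress logarithmic factors, whereas the entire trade-off in this paper takes place between $S$ and $O(S\log T)$ bits. Memory lower bounds are also known for learning from a passive stream (Raz 2016; Berg et al. 2023). Here, the procedure chooses its simulator calls and may repeat them exactly. I am not aware of an earlier trade-off between bits per state and simulator calls in policy evaluation.

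Several tools come from earlier work. The lower bound cuts a computation into segments, following Borodin and Cook (1982). It uses a rank condition in the spirit of Abrahamson (1991) and slowly absorbing states like those of Azar et al. (2013). The algorithm uses the modulo quantizer from coding with side information (Wyner and Ziv 1976; Davies et al. 2021; Mayekar et al. 2020). The difference here is that the side information must be bought from the simulator each time a value is needed.

### 1.1 Contributions

The following results assume total rewards in $[0,1]$ and $\delta\le1/(8\sqrt T)$. Simulation costs are stated up to logarithmic factors.

1. **A lower bound for all procedures with limited storage.** In undiscounted models with $S\ge32\lceil\log_2(AT)\rceil^3$, a procedure with $b$ bits per state needs $SAT\delta^{-2}(1+T4^{-b})$ calls to report intervals. It needs $SAT\delta^{-2}(1+T8^{-b})$ calls to report sets. Both bounds allow adaptive sampling and common random numbers.
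2. **An online algorithm that attains the bound for intervals when $A\ge T$ or $4^b\le\sqrt{AT}$.** In this range, the excess cost shrinks by a factor of four for each additional bit per state.
3. **An implementation of SBPE whose storage per state does not depend on the accuracy.** For every $A$, it uses $3\log_2T+9$ bits per state, plus a constant number of registers, and makes $SAT\delta^{-2}$ calls.

### 1.2 Organization of the Paper

Section 2 defines the models and procedures. Section 3 presents the lower bound, and Section 4 presents the algorithm. Section 5 discusses the remaining gaps. All proofs are in Appendix A.

## 2 OVERVIEW AND BACKGROUND

This section describes the simulation model, the way storage is measured, and the two tasks a procedure may be asked to perform.

### 2.1 Markov Decision Process Models

I use the notation of Marrero (2022):

- $t\in\{1,\dots,T\}$: period, with decisions made for $t<T$.
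- $s\in\mathscr S$ and $a\in\mathscr A$: state and action, where $|\mathscr S|=S$ and $|\mathscr A|=A$.
- $\omega$: disturbance, uniformly distributed on $[0,1]$.
- $f_{t+1}(s,a,\omega)$: next state.
- $r_t(s,a,\omega)\in[0,R_t]$ and $r_T(s,\omega)\in[0,R_T]$: reward and terminal reward.
- $\gamma\in(0,1]$: discount factor.
- $\pi$: policy of interest, whose action $\pi_t(s)$ is the control.

Rewards are scaled so that $\sum_{i=t}^T\gamma^{i-t}R_i\le1$ for all $t$. Let $Q^\pi_t(s,a)$ be the expected discounted reward from taking $a$ and following $\pi$ afterward. Let $V_t(s):=Q_t^\pi(s,\pi_t(s))$ and $V_T(s):=\mathbb E[r_T(s,\omega)]$. A *comparison* is a triple $(t,s,a)$ with $t<T$ and $a\ne\pi_t(s)$. Its parameter is
$$D_t(s,a):=V_t(s)-Q^\pi_t(s,a).$$

Throughout the paper, $A\ge2$, $T\ge4$, $0<\delta\le1/(8\sqrt T)$, and $0<\alpha\le1/3$. If the unscaled rewards lie in $[0,1]$ and $\gamma=1$, the condition on $\delta$ permits any half width up to $\sqrt T/8$ reward units. I write
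$$L:=\lceil\log_2(AT)\rceil\ge3,\qquad w:=\left\lceil\log_2\frac{SAT}{\alpha\delta}\right\rceil .$$
All unspecified constants are universal.

### 2.2 Procedures with Limited Storage

A *call* submits $(t,s,a,\omega)$ to the simulator. The reply is the reward and, if $t<T$, the next state.

**Definition 1** A procedure with *$m$ bits of storage* retains one of at most $2^m$ memory states between calls. At each step, it chooses a call, including $\omega$, from its memory state. From that state and the reply, it may append items to a write-only output, and it then updates its memory or halts. These choices may depend arbitrarily on the step number, a read-only random string, and $(S,A,T,\gamma,\pi,\delta,\alpha)$. The procedure writes one item for each comparison, in any order. Its *cost* is the supremum over models of its expected number of calls.

The definition is generous so that the lower bound applies widely. The algorithm in Section 4 uses only fresh independent disturbances. It does not consult the step number or reread random numbers.

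### 2.3 Intervals and Sets of Similar-Performing Actions

**Definition 2** A procedure reports *$\delta$-intervals* if its items are numbers $\hat D_t(s,a)$ such that, in every model and for each comparison,
$$\mathbb P\big(|\hat D_t(s,a)-D_t(s,a)|\le\delta\big)\ge2/3.$$
It reports *$\delta$-sets* if its items are decisions to keep or drop each action and, in every model:

1. each action with $D_t(s,a)=0$ is kept with probability at least $2/3$; and
2. with probability at least $2/3$, no action with $|D_t(s,a)|>2\delta$ is kept at any state or period.

Marrero (2022) keeps an action when its interval contains zero. This rule turns intervals of half width $\delta$ into $\delta$-sets whenever they cover all comparisons simultaneously with probability at least $1-\alpha$.

## 3 LOWER BOUND ON THE SIMULATION COST

The first result limits every procedure in Definition 1.

**Theorem 1** There is a constant $c>0$ with the following property. Let $\gamma=1$, let $S\ge32L^3$, and let $b\ge0$ be an integer. For every policy $\pi$, a procedure with $bS$ bits of storage has cost at least
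$$c\,\frac{SAT}{\delta^2}\left(1+\frac{T}{4^bL^6}\right)\quad\text{if it reports $\delta$-intervals,}\tag{1}$$
$$c\,\frac{SAT}{\delta^2}\left(1+\frac{T}{8^bL^8}\right)\quad\text{if it reports $\delta$-sets.}\tag{2}$$

Independent rollouts perform both tasks with $O(wSAT^2/\delta^2)$ calls and $O(w)$ bits. Hence, any fixed number of bits per state improves on rollouts by at most logarithmic factors.

### 3.1 A Family of Hard Models

In the following models, a few expensive values determine many comparisons. Set
$$k:=8L^2,\qquad q:=2^{b+66},\qquad n_0:=\lceil S/(4L)\rceil,\qquad n:=S-n_0-2.$$
Since $S\ge32L^3$, it holds that $S-n\le S/(2L)$. Therefore,
$$n\ge S/2\ge16L^3,\qquad S\le n+n/L.\tag{3}$$
Choose a rational $\Delta\in(256k\delta,257k\delta]$. The construction assumes $Lq\Delta\le1$, and the proof treats the other case separately.

There are two absorbing states $s^+$ and $s^-$, $n$ *hidden* states, and $n_0$ *decision* states. In every period, the reward is $1/T$ at $s^+$, zero at $s^-$, and $1/(2T)$ elsewhere.

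The unknown parameter is $\xi\in\{0,\dots,q-1\}^n$. Under every action, hidden state $y$ moves to $s^\pm$ with probability $(1\pm\Delta\xi_y)/(2T)$ and otherwise stays in place. At a decision state $x$, the control stays in place. With $v_t:=(T-t+1)/(2T)$, the values are
$$V_t(s^\pm)=v_t\pm v_t,\qquad V_t(x)=v_t,\qquad V_t(y)=v_t+\lambda_t\Delta\xi_y,$$
where
$$\lambda_t:=\frac1{2T}\sum_{i=0}^{T-t}\big(1-(1-1/T)^i\big)\le v_t .$$
The $i$th summand is at least $i/(2T)$. Thus $\lambda_t\ge(T-t)(T-t+1)/(8T^2)\ge1/64$ for $t\le T/2+1$.

A *slot* is a comparison $(t,x,a)$ at a decision state with $t\le T/2$. The number of slots is
$$M=n_0(A-1)\lfloor T/2\rfloor\ge SAT/(24L).$$
Let $u_1,\dots,u_J$ be vectors of $n$ nonnegative integers, each with sum $k$. They are chosen in Lemma 3 so that any $2n$ of them have nearly full rank.

Slots carry labels $(j,z)$ with $1\le j\le J$ and $z\in\{0,\dots,kq-1\}$. The action in such a slot moves to hidden state $y$ with probability $u_j(y)/(2k)$. It moves to $s^-$ with probability $\lambda_{t+1}\Delta z/(2kv_{t+1})\le1/2$, and otherwise it stays at $x$. All unlabeled actions at decision states stay in place. For a labeled slot,
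$$D_t(x,a)=\frac{\lambda_{t+1}\Delta}{2k}\big(z-\langle u_j,\xi\rangle\big),\qquad\text{where }\ \frac{\lambda_{t+1}\Delta}{2k}>2\delta.\tag{4}$$

For intervals, take $J:=M$ and use each label $(j,0)$ once. For sets, take $J:=\lfloor M/(kq)\rfloor$ and use each label $(j,z)$ once.

In both cases, a correct procedure identifies many of the integers $\langle u_j,\xi\rangle$. Any $2n$ of these carry more information than its memory can hold. The proof shows that the procedure must therefore simulate the hidden states again after every $O(n)$ answers.

## 4 SIMULATION-BASED POLICY EVALUATION WITH RESIDUE TABLES

The leading bits of a value can be recovered from a few rollouts, while its trailing bits require many. The algorithm stores the trailing bits and simulates the leading bits when they are needed.

**Residue tables.** Fix a grid size $\rho>0$ and an integer $d\ge3$, and define
$$\mu:=2^d\rho,\qquad N:=\lceil128w/\delta^2\rceil,\qquad N_0:=\lceil128w/\mu^2\rceil.$$
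A *table* at period $\tau$ is an approximation $W:\mathscr S\to\rho\mathbb Z$ of $V_\tau$. Only the residues $W(y)/\rho \bmod 2^d$ are stored, which takes $dS$ bits.

To *build* an entry, average the returns of $N$ rollouts of $\pi$ from $(\tau,y)$ and round to the grid. To *decode* an entry, average $N_0$ new returns and select the nearest grid point with the stored residue.

**Sweeps.** Decoding an entry at every visit would be too expensive, so decoded values are shared. Let $B:=\max\{1,\lfloor S/(C_0w)\rfloor\}$ for a sufficiently large constant $C_0$. Divide $\mathscr S$ into $\lceil S/B\rceil=O(w)$ consecutive blocks of at most $B$ states.

A *sweep* treats at most $B$ triples $(t,s,a)$ with $\tau-h\le t<\tau$, where $h$ is a parameter. A *short rollout* from such a triple takes action $a$ and then follows $\pi$ until period $\tau$. It yields a discounted reward $Z$ and a final state $Y$. Each triple has a sum, initially zero, and a counter $\nu$, initially $N$. The sweep performs these steps for each block in turn:

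1. Decode the entries in the block.
2. For each triple, simulate short rollouts until $\nu$ of them have ended in this block or a later one.
3. While doing so, *retain* the rollouts that end in this block by adding $Z+\gamma^{\tau-t}W(Y)$ to the sum. Afterward, subtract their number from $\nu$.
4. Erase the decoded entries.

The final sum divided by $N$ is the estimate $\hat Q_t(s,a)$. Triples are processed in order of $(t,s)$, with the control first. Carrying the latest control estimate between sweeps allows the procedure to write $\hat D_t(s,a):=\hat Q_t(s,\pi_t(s))-\hat Q_t(s,a)$.

**Two versions.** The *refreshing version* takes $\rho=\delta/8$, $d=b-1$, and $h=\lceil\sqrt{T/A}\rceil$. For each $\tau=T,T-h,T-2h,\dots$ with $\tau>1$, it builds a table, sweeps the preceding $h$ periods (or those that remain), and erases the table.

The *recursive version* takes $\rho=\delta/(8T)$, $d=\lceil\frac32\log_2T\rceil+3$, and $h=1$. It builds a table only at period $T$. While sweeping period $t$, it forms the next table by rounding $\hat Q_t(s,\pi_t(s))$ to the grid. This version holds two tables at a time.

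### 4.1 Analysis of the Algorithm

The next theorem gives the storage and cost of the two versions.

**Theorem 2** There is a constant $C$ with the following property. For every $S$, $\gamma$, and $\pi$, the guarantee
$$\mathbb P\big(|\hat D_t(s,a)-D_t(s,a)|\le\delta\text{ for all comparisons}\big)\ge1-\alpha$$
can be achieved in each of the following ways:

(i) for any integer $b\ge0$, with $bS+Cw$ bits of storage and cost at most
$$Cw^2\,\frac{SAT}{\delta^2}\left(1+\frac T{4^b}+\sqrt{\frac TA}\right);$$

(ii) with $(3\log_2T+9)S+Cw$ bits of storage and cost at most $Cw^2SAT/\delta^2$.

Combining the two theorems gives the trade-off.

**Corollary 1** Let $\gamma=1$, $\alpha=1/3$, and $S\ge\max\{32L^3,Cw\}$, where $C$ is the constant in Theorem 2.

(i) Let $b\ge1$ be an integer, and suppose that $A\ge T$ or $4^b\le\sqrt{AT}$. The optimal cost of $\delta$-intervals with $bS$ bits lies between $\Omega(L^{-6}X)$ and $O(w^2X)$, where
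$$X:=\frac{SAT}{\delta^2}\left(1+\frac T{4^b}\right).$$

(ii) Let $T\to\infty$ with $w=T^{o(1)}$. A cost of $SAT^{1+o(1)}/\delta^2$ requires $(\frac12-o(1))\log_2T$ bits per state for intervals and $(\frac13-o(1))\log_2T$ for sets. For both tasks, it is attained with $3\log_2T+O(1)$ bits per state, and with $\frac12\log_2T+O(1)$ if $A\ge T$.

Under these conditions, the storage needed to retain the advantage of backward evaluation is $\Theta(S\log T)$ bits for both tasks. For intervals with $A\ge T$, the leading constant is exactly $1/2$.

## 5 CONCLUSIONS

This paper bounded how far the storage of simulation-based comparisons with a control can be reduced. An online method can come within logarithmic factors of the cost of SBPE without storing a value function at the reported accuracy. Under the conditions of Corollary 1, however, it must store a number of bits per state proportional to $\log T$. Adaptive sampling and common random numbers do not remove this requirement.

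Two gaps remain. For intervals, I have not determined the trade-off when $A<T$ and $b$ lies between $\frac14\log_2(AT)$ and about $3\log_2T$. For sets, the lower bound decays as $8^{-b}$ and the upper bound as $4^{-b}$. In addition, the constants in the lower bound are far from optimized. It describes worst-case scaling and does not give numerical guidance for small models. Extensions to infinite horizons and partial observability are further directions for research.

## A PROOF OF ANALYTICAL RESULTS

The proof of Theorem 1 depends on three lemmas. The first removes any benefit from choosing $\omega$.

Consider a transition law with rational probabilities, and let $K$ be a multiple of their denominators. To *scramble* the transition, divide $[0,1]$ into $K$ equal cells. Assign next states to the cells in the exact proportions and in uniformly random order. Different triples $(t,s,a)$ are scrambled independently. Scrambling does not change any value function. By *independent filling*, I mean that each cell instead receives an independent draw from the transition law.

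**Lemma 1** Suppose a strategy makes at most $\ell$ calls to a given collection of transitions. The laws of its transcript when these transitions are scrambled and when they are independently filled differ by at most $\ell^2/K$ in total variation.

*Proof.* The successive new cells visited in a transition reveal draws from an urn with $K$ balls. The draws are without replacement under scrambling and with replacement under independent filling. The two schemes can be coupled to agree until some ball is drawn twice. This happens within $\ell$ draws with probability at most $\ell^2/K$. □

The second lemma is a standard two-point bound, included to cover chosen disturbances.

**Lemma 2** Let $\gamma=1$ and $S\ge4$. Regardless of storage, reporting $\delta$-intervals or $\delta$-sets has cost $\Omega(SAT/\delta^2)$.

*Proof.* Use the rewards of Section 3.1, with $S-2$ decision states and no hidden states. There are $M_0\ge SAT/12$ slots. In the null model, each slot moves to $s^+$ or $s^-$ with equal probability, so its parameter is zero. Fix a rational $\theta\in(8\delta,9\delta]$, and scramble all slots with $K$ chosen so that $K(1\pm\theta)/2$ and $K/2$ are integers.

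Let $\mathcal C<\infty$ be the cost. Some slot receives at most $\mathcal C/M_0$ calls in expectation under the null model. The alternative model changes the probabilities of this slot to $(1\pm\theta)/2$. Its parameter then has absolute value $\theta v_{t+1}\ge\theta/4>2\delta$.

For an interval procedure, say that the slot is kept if $|\hat D|\le\delta$. Put $\ell:=\lfloor6\mathcal C/M_0\rfloor$, and consider the event that the slot is kept and receives at most $\ell$ calls. By Markov's inequality, its probability is at least $2/3-1/6$ under the null model. It is at most $1/3$ under the alternative.

The event can be decided by stopping the procedure before call $\ell+1$ to the slot. Under independent filling of the slot, each new cell contributes Kullback–Leibler divergence at most $\theta^2$. Pinsker's inequality and Lemma 1 give
$$1/6\le\sqrt{\ell\theta^2/2}+2\ell^2/K.$$
Letting $K\to\infty$ yields $\ell\ge1/(18\theta^2)$. Hence $\mathcal C\ge M_0/(108\theta^2)$. □

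**Lemma 3** Let $L\ge3$, $k=8L^2$, $n\ge16L^3$, and $J\le2n2^L$. There are nonnegative integer vectors $u_1,\dots,u_J\in\mathbb R^n$, each with sum $k$, such that any $2n$ of them have rank greater than $(1-1/L)n$.

*Proof.* Let each $u_j$ independently be a sum of $k$ independent, uniformly chosen standard basis vectors. Fix a subspace $U$ of dimension at most $(1-1/L)n$. There is a set $I$ of at least $n/L$ standard basis vectors that are linearly independent modulo $U$.

Condition on which of the $k$ draws for $u_j$ fall in $I$, say $i$ of them, and on the values of the other draws. At most one multiset of $i$ elements of $I$ places $u_j$ in $U$. Its conditional probability is at most $i!/|I|^i\le(k/|I|)^i$. Since $i$ is binomial and $k/n\le1/(2L)$,
$$\mathbb P(u_j\in U)\le\left(1-\frac{|I|}n+\frac kn\right)^k\le e^{-k/(2L)}=e^{-4L}.$$

Suppose some $2n$ vectors have rank at most $(1-1/L)n$. In index order, at least $n$ of them lie in the span of their predecessors in that collection. Each such span has dimension at most $(1-1/L)n$. Expose the vectors in order, and take a union bound over the collection and the $n$ positions. The probability of failure is at most
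$$\binom J{2n}2^{2n}e^{-4Ln}\le\big(4e^2\,4^Le^{-4L}\big)^n<1 .\qquad\square$$

*Proof of Theorem 1.* **Step 1: reductions.** If $4^b>T$, or if $Lq\Delta>1$, then $T/(4^bL^6)$ is bounded by a constant. The second case uses $Lq\Delta=O(2^bL^3\delta)$ and $T\le\delta^{-2}$. Lemma 2 then gives both bounds. Assume from now on that $Lq\Delta\le1$ and $4^b\le T$, so that $b\le L/2$.

For either task, the definition of $J$ and the inequality $M\ge SAT/(24L)$ show that the second term of (1) or (2) is
$$O\left(\frac{(J+1)T}{4^bL^5\delta^2}\right).\tag{5}$$
If $J<256n$, this is $O(ST/\delta^2)$, and Lemma 2 again suffices. Assume $J\ge256n$. Since Lemma 2 supplies the first term, it remains to prove a lower bound of the order in (5).

By (3), $J\le SAT\le2n2^L$, so the vectors of Lemma 3 exist. Use them in the models of Section 3.1. Draw $\xi$ uniformly, and scramble the transitions at hidden states. Implement all other transitions by fixed functions that do not depend on $\xi$.

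**Step 2: outputs as claims.** A *claim* is an equation $\langle u_j,\xi\rangle=z$, and $j$ is its index. For intervals, the output at the slot labeled $(j,0)$ makes the claim in which $z$ is the integer nearest to $-2k\hat D/(\lambda_{t+1}\Delta)$. By (4), the claim is true whenever $|\hat D-D|\le\delta$. For sets, keeping the slot labeled $(j,z)$ makes the claim $\langle u_j,\xi\rangle=z$.

Call a run *successful* if its claims have distinct indices and at least $J/4$ of them are true. For either task, the expected number of indices without a true claim is at most $J/3$. This number exceeds $3J/4$ with probability at most $4/9$. Indices are always distinct for intervals. For sets, (4) shows that with probability at least $2/3$ no claim is false, and then the indices are distinct. Therefore,
$$\mathbb P(\text{successful run})\ge1-\tfrac49-\tfrac13=\tfrac29.\tag{6}$$

**Step 3: short strategies rarely make many true claims.** Set
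$$\ell:=\left\lfloor\frac{nT}{Lq^2\Delta^2}\right\rfloor\ge1.$$
A list of $16n$ claims is *rich* if its indices are distinct and at least $2n$ of its claims are true. Fix a deterministic strategy that makes at most $\ell$ calls and may then output one such list. Let $E$ be the event that it outputs a rich list. I show that
$$\mathbb P(E)\le2^{-(b+3)n}+\ell^2/K.\tag{7}$$

Let $\mathbb P_1$ be the joint law of $\xi$ and the transcript under independent filling. Define $\mathbb P_0$ in the same way, except that all hidden states move to $s^\pm$ with probability $1/(2T)$.

Under $\mathbb P_0$, the transcript is independent of $\xi$. A linear system of rank $r$ has at most $q^{n-r}$ solutions in $\{0,\dots,q-1\}^n$. Lemma 3 and a union bound over sublists of size $2n$ give
$$\mathbb P_0(E)\le2^{16n}q^{-(1-1/L)n}.$$

The likelihood ratio $\Lambda:=d\mathbb P_1/d\mathbb P_0$ has one factor for each new cell visited at a hidden state. At state $y$, the factor is $1$ or $1\pm\theta$, where $\theta:=\Delta\xi_y\le q\Delta\le1/L$. Given $\xi$ and the past, its $L$th moment under $\mathbb P_0$ is
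$$1+\frac1T\left(\frac{(1+\theta)^L+(1-\theta)^L}2-1\right)\le1+\frac{\cosh(L\theta)-1}T\le1+\frac{L^2q^2\Delta^2}T .$$
There are at most $\ell$ factors, so $(\mathbb E_0\Lambda^L)^{1/L}\le\exp(\ell Lq^2\Delta^2/T)\le e^n$. By Hölder's inequality,
$$\mathbb P_1(E)\le e^n\,\mathbb P_0(E)^{1-1/L}\le2^{18n}q^{-(1-2/L)n}.$$
Because $b\le L/2$ and $L\ge3$, it holds that $(b+66)(1-2/L)\ge b+21$. Thus $\mathbb P_1(E)\le2^{-(b+3)n}$. Applying Lemma 1 conditionally on $\xi$ proves (7).

**Step 4: segments.** Divide a run into segments of $\ell$ steps, and let $G:=\lfloor J/(256n)\rfloor\ge J/(512n)$. Within each segment, divide the claims in order into lists of $16n$. This leaves a remainder of fewer than $16n$ claims per segment.

Fix the random string. A segment number $g\le G$, a memory state, and a list number $i\le J$ define a strategy as in Step 3. The strategy starts the procedure in that memory state at the beginning of segment $g$, runs it for at most $\ell$ steps, and outputs its $i$th list if one exists. Each of the first $J$ lists in each of the first $G$ segments of the actual run is the output of one of these strategies.

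There are at most $J^22^{bS}$ strategies, and (3) gives $bS\le(b+1)n$. By (7), the probability that any of them outputs a rich list is at most
$$J^24^{-n}+J^22^{bS}\ell^2/K.$$
The first term is at most $1/16$, since $J\le2n2^L$ and $n\ge16L^3$. Choose $K$ large enough that the total is at most $1/9$. This bound is uniform in the random string.

Suppose that none of the strategies outputs a rich list. A run that halts within $G$ segments and has distinct indices makes at most $J$ claims. At most one eighth of the claims in each complete list are true. Its number of true claims is therefore at most
$$J/8+16nG\le3J/16<J/4,$$
so it is not successful. By (6), the run makes more than $G\ell$ calls with probability at least $1/9$.

Averaged over $\xi$ and the scrambling, the expected number of calls is at least
$$\frac{G\ell}9=\Omega\left(\frac{JT}{Lq^2\Delta^2}\right)=\Omega\left(\frac{JT}{4^bL^5\delta^2}\right).$$
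Some fixed model attains at least this average. Together with (5) and Lemma 2, this proves (1) and (2). □

The proof of Theorem 2 depends on two further lemmas.

**Lemma 4** In a sweep, the rollouts retained for a triple, placed in random order, are $N$ independent short rollouts. They are independent across triples and do not depend on the table or its decoding. The expected number of calls in a sweep is at most $STN_0+2ShN$.

*Proof.* Let $p_i$ be the probability that a short rollout ends in block $i$, and let $p_{\ge i}:=\sum_{j\ge i}p_j$. Let $\nu_i$ be the counter at the start of block $i$. If $p_{\ge i}=0$, then $\nu_i=0$ almost surely, and no rollout is simulated.

Otherwise, given the past, the number retained in block $i$ is binomial with parameters $\nu_i$ and $p_i/p_{\ge i}$. Given that number, the retained rollouts are independent draws conditioned on ending in block $i$. The block counts are thus multinomial, and the retained collection has the law of an unordered independent sample. Different triples use separate disturbances, and retention never depends on a decoded value.

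Since $\mathbb E\nu_i=Np_{\ge i}$, block $i$ takes at most $N$ short rollouts per triple in expectation. Each uses at most $h$ calls, and there are at most $B\lceil S/B\rceil\le2S$ pairs of a triple and a block. Decoding all entries takes at most $STN_0$ calls. □

Let $\tilde Q$ denote the SBPE estimates in exact arithmetic, based on $N$ independent samples for every triple and every terminal state. That is, $\tilde V_T$ is the sample mean of the terminal rewards, $\tilde Q_t(s,a)$ is the sample mean of $r_t+\gamma\tilde V_{t+1}(f_{t+1})$, and $\tilde V_t(s):=\tilde Q_t(s,\pi_t(s))$.

The next bound is stated in Marrero (2022). Because the summands share downstream estimates, I include a proof. It follows Hoeffding (1963, Section 5), as applied to MDP models by Kalyanakrishnan et al. (2025).

**Lemma 5** For $x>0$, $\mathbb P(|\tilde Q_t(s,a)-Q^\pi_t(s,a)|\ge x)\le2e^{-2Nx^2}$.

*Proof.* Each index vector $(i_t,\dots,i_T)\in(\mathbb Z/N\mathbb Z)^{T-t+1}$ defines a trajectory that starts from $(t,s,a)$, follows $\pi$ afterward, and uses sample number $i_\tau$ in period $\tau$. By backward induction, $\tilde Q_t(s,a)$ is the average return over all index vectors.

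Fix one vector, and add $j$ to all its coordinates for $j=0,\dots,N-1$. The resulting trajectories use disjoint collections of samples. Their returns are independent, lie in $[0,1]$, and have mean $Q_t^\pi(s,a)$. Hence $\tilde Q_t(s,a)$ is an average of means of $N$ such independent returns. Convexity and Hoeffding's lemma give
$$\mathbb E\exp\big\{\beta(\tilde Q_t(s,a)-Q_t^\pi(s,a))\big\}\le e^{\beta^2/(8N)}\quad\text{for all }\beta\in\mathbb R.$$
Chernoff's bound completes the proof. □

*Proof of Theorem 2.* If $b\le3$, part (i) follows from Hoeffding's inequality by averaging $N$ full rollouts for each triple. This takes $O(w)$ bits and at most $SAT^2N$ calls. Values of $b$ above $\lceil\frac12\log_2T\rceil+4$ change the claimed cost by at most a constant factor. For (i), it is thus enough to analyze the refreshing version with $4\le b\le\lceil\frac12\log_2T\rceil+4$. There, $\mu=2^{b-4}\delta$.

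For (ii), use the recursive version, where $\sqrt T\delta\le\mu\le2\sqrt T\delta$. In both versions, $\delta\le\mu\le1/4$ and $\rho\le\mu/8$.

**Storage.** Round every discounted reward and discounted table value to a multiple of $\rho/(4T)$ before adding it to a sum. Every average is then computed with error at most $\rho/4$, and every sum, counter, and decoded entry takes $O(w)$ bits. A sweep holds $O(B)$ such numbers. They occupy at most $S+O(w)$ bits when $C_0$ is large enough. The totals are $(d+1)S+O(w)$ for the refreshing version and $(2d+1)S+O(w)$ for the recursive version, as claimed.

**Accuracy.** Consider the following conditions on the exact sample averages:

- Each average used in decoding is within $\mu/8$ of its mean.
- Each average used in building an entry is within $\delta/8$ of its mean.
- In the refreshing version, the average of $Z+\gamma^{\tau-t}V_\tau(Y)$ over the retained rollouts is within $\delta/8$ of $Q_t^\pi(s,a)$ for each triple.
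- In the recursive version, $|\tilde Q_t(s,a)-Q_t^\pi(s,a)|\le\delta/8$ for each triple. Here, $\tilde Q$ uses the retained samples and the terminal samples of the first table.

Each version has at most $3S^2AT$ conditions. By Hoeffding's inequality and Lemmas 4 and 5, each fails with probability at most $2e^{-4w}$. All of them therefore hold with probability at least $1-\alpha$. Assume that they do.

Suppose a table $W$ is within $\delta/4$ of $V_\tau$ at every state. Each computed decoding average is then within $\mu/8+\rho/4+\mu/4<\mu/2$ of $W(y)$. Grid points with the same residue are at least $\mu$ apart, so every entry of this table is decoded correctly.

In the refreshing version, each table has error at most $\delta/8+\rho/4+\rho/2\le\delta/4$. It is decoded correctly, and
$$|\hat Q_t(s,a)-Q^\pi_t(s,a)|\le\delta/4+\delta/8+\rho/4\le\delta/2.$$

In the recursive version, let $W_t$ be the table at period $t$. I claim that $\max_s|W_t(s)-\tilde V_t(s)|\le(T-t+1)\rho$. This holds at $t=T$. If it holds at $t+1$, then $W_{t+1}$ is within $T\rho+\delta/8=\delta/4$ of $V_{t+1}$ and is decoded correctly. Consequently,
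$$|\hat Q_t(s,a)-\tilde Q_t(s,a)|\le(T-t)\rho+\rho/4\le\delta/8.$$
Rounding to the grid adds at most $\rho/2$, which proves the claim at $t$. It also follows that $|\hat Q_t(s,a)-Q_t^\pi(s,a)|\le\delta/4$.

In both versions, every difference $\hat D_t(s,a)$ has error at most $\delta$.

**Cost.** There are at most $2T/h$ tables, and each serves at most $\lceil SAh/B\rceil=O(wAh)$ sweeps. By Lemma 4, the expected number of calls in all sweeps is
$$O\big(wSAT(TN_0+hN)\big)=O\left(w^2SAT\left(\frac T{\mu^2}+\frac h{\delta^2}\right)\right).$$
In the refreshing version, building the tables takes at most $(2T/h)STN\le2SAThN$ further calls, since $T\le Ah^2$. Substituting $\mu=2^{b-4}\delta$ and $h\le1+\sqrt{T/A}$ gives (i). In the recursive version, building takes $SN$ calls. Substituting $\mu^2\ge T\delta^2$ and $h=1$ gives (ii). □

*Proof of Corollary 1.* Since $Cw\le S$, the additive storage in Theorem 2 is at most one bit per state. For (i), apply Theorem 2(i) with $b-1$. Either hypothesis gives $\sqrt{T/A}\le1+T4^{-b}$, which proves the upper bound. The lower bound follows from (1).

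For (ii), note that $L\le w=T^{o(1)}$. A cost of $SAT^{1+o(1)}/\delta^2$ forces $4^b\ge T^{1-o(1)}$ in (1) and $8^b\ge T^{1-o(1)}$ in (2). The sufficiency statements follow from Theorem 2(ii), and from Theorem 2(i) with $b=\lceil\frac12\log_2T\rceil$. The rule in Section 2.3 converts the resulting intervals into sets. □

## REFERENCES

Abrahamson, K. 1991. "Time-Space Tradeoffs for Algebraic Problems on General Sequential Machines". *Journal of Computer and System Sciences* 43(2):269–289.

arXiv:2612.20059. 2026. "Optimal Model-Free Sample Complexity for Time-Homogeneous MDPs". Preprint.

Azar, M. G., R. Munos, and H. J. Kappen. 2013. "Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model". *Machine Learning* 91(3):325–349.

Berg, T., O. Ordentlich, and O. Shayevitz. 2023. "Statistical Inference with Limited Memory: A Survey". arXiv:2312.15225.

Borodin, A., and S. Cook. 1982. "A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation". *SIAM Journal on Computing* 11(2):287–297.

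Davies, P., V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh. 2021. "New Bounds for Distributed Mean Estimation and Variance Reduction". In *International Conference on Learning Representations*.

Fard, M. M., and J. Pineau. 2011. "Non-deterministic Policies in Markovian Decision Processes". *Journal of Artificial Intelligence Research* 40:1–24.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58(301):13–30.

Kalyanakrishnan, S., S. Shah, and S. K. Guguloth. 2025. "A View of the Certainty-Equivalence Method for PAC RL as an Application of the Trajectory Tree Method". arXiv:2501.02652.

Li, G., Y. Wei, Y. Chi, and Y. Chen. 2020. "Breaking the Sample Size Barrier in Model-Based Reinforcement Learning with a Generative Model". arXiv:2005.12900.

Marrero, W. J. 2022. "Simulation-Based Sets of Similar-Performing Actions in Finite Markov Decision Process Models". In *Proceedings of the 2022 Winter Simulation Conference*. IEEE.

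Marrero, W. J., M. S. Lavieri, A. Tewari, J. B. Sussman, and R. A. Hayward. 2021. "Data-Driven Ranges of Near-Optimal Actions for Finite Markov Decision Processes". *Optimization Online*.

Mayekar, P., A. T. Suresh, and H. Tyagi. 2020. "Wyner-Ziv Estimators: Efficient Distributed Mean Estimation with Side Information". arXiv:2011.12160.

Raz, R. 2016. "Fast Learning Requires Good Memory: A Time-Space Lower Bound for Parity Learning". In *57th IEEE Symposium on Foundations of Computer Science*, 266–275.

Song, Z. H., and W. Marrero. 2026. "Flexible Near Optimal Policies under Model Uncertainty". arXiv:2611.38300.

Tang, S., A. Modi, M. W. Sjoding, and J. Wiens. 2020. "Clinician-in-the-Loop Decision Making: Reinforcement Learning with Near-Optimal Set-Valued Policies". In *37th International Conference on Machine Learning*.

Wyner, A. D., and J. Ziv. 1976. "The Rate-Distortion Function for Source Coding with Side Information at the Decoder". *IEEE Transactions on Information Theory* 22(1):1–10.
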